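# Estimating Normalized Traces with One Clean Qubit and $O(\epsilon^{-2+c})$ Queries: Dirty Ancillas Break the Shot-Noise Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized trace of a unitary operation determines the Schatten 2-norm loss used in circuit learning, and estimating it is the defining task of the one-clean-qubit model. The Hadamard test reaches precision $\epsilon$ with $\Theta(\epsilon^{-2})$ queries, the shot-noise rate. We show that this rate is not optimal. There is an absolute constant $c>0$ such that, given controlled access to an $n$-qubit unitary and its inverse, $O(\epsilon^{-2+c})$ queries suffice, using *one clean qubit* per run and $n\,\mathrm{Poly}(1/\epsilon)$ maximally mixed ("dirty") ancillas. Our constant $c$ is extremely small, and the saving is in queries, not in total gates. We then show that the ancillas are necessary. With $k$ clean qubits and at most $n-C_0\log(1/\epsilon)$ dirty ancillas, for an absolute constant $C_0$, every adaptive algorithm that measures only at the end of each run needs $\Omega(2^{-k}\epsilon^{-2})$ queries. We give applications to loss evaluation in circuit learning and to approximate counting.

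## 1 Introduction

Variational algorithms for learning or compiling a quantum operation $V$ repeatedly evaluate a loss that compares $V$ with a parameterized circuit $U(\xi)$ [1, 2]. Chen, Miyahara, Bouchard and Roychowdhury [1] proposed the squared normalized Schatten 2-norm of $U(\xi)-V$, which is an affine function of the real part of a normalized trace. They estimate it by Hadamard tests on random product states whose average is maximally mixed. With a fresh state for each shot, this has the statistics of the estimator with which Knill and Laflamme [3] introduced the one-clean-qubit model, DQC1. The same estimator underlies the DQC1 algorithms for Jones polynomials [4] and Schatten norms [5].

Its cost is independent of the system size but grows as $\epsilon^{-2}$. Amplitude estimation reduces this to $O(\epsilon^{-1})$ when many clean qubits are available [6]. In large dimension the inverse of the unitary is needed for any improvement [7]. Can a single clean qubit, given the inverse, do better than sampling?

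To our knowledge, all earlier DQC1 trace estimators have the $\epsilon^{-2}$ factor, including the recent one of Zhang and Shao [8]. Boixo and Somma [9] obtain Heisenberg scaling in DQC1 for a different task, estimating the strength of a known Hamiltonian. Shao [10] proves that DQC1 has no query speedup for search or any other total Boolean function. For distinguishing sign strings of mean $\epsilon$ from those of mean $-\epsilon$, his bounds are $\Omega(\epsilon^{-1})$ and $O(\epsilon^{-2})$. The same gap appears in level-one Fourier growth, where the known bound for $d$ queries is $O(d)$ in DQC1 [11] and $O(\sqrt d)$ classically [12].

We show that the answer depends on the number of maximally mixed ancillas. With $n\,\mathrm{Poly}(1/\epsilon)$ of them, $O(\epsilon^{-2+c})$ controlled forward and inverse queries suffice, for a very small absolute $c>0$ (Theorem 2). With at most $n-C_0\log(1/\epsilon)$ of them, the Hadamard test is optimal up to a constant factor (Theorem 3). Thus qubits that carry no purity lower the exponent of the query complexity.

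The algorithm starts from a classical matrix identity that reduces a variance slightly without changing a trace. The identity requires commuting variables, and separate dirty registers supply them. We compound the small gain, turn it into a fixed circuit that amplifies a small trace by $G$ at a query cost below $G^2$, and iterate that circuit.

Several ingredients are borrowed. We use the algebraic central limit theorem [13], dynamical decoupling [14], and off-diagonal Hamiltonian encodings [15]. The usefulness of uninitialized memory is the theme of catalytic computation [16]. The lower bound starts from a matrix version of the O'Donnell–Servedio argument [12]. Our amplification is close in spirit to the recent disproof of the Gopalan–Servedio square-root conjecture [17], which concerns polynomial degree and is not used here.

Section 2 fixes the model. Section 3 proves the classical variance reduction, and Section 4 turns it into the quantum algorithm. Section 5 proves the lower bound, and Section 6 gives applications.

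## 2 Background and Notations

For a square matrix $A$, let $\tau(A)$ be its trace divided by its dimension. We write $\|A\|$ for the operator norm, $\|A\|_F$ for the Frobenius norm, and $\|A\|_{S_2}=\tau(AA^\dagger)^{1/2}$ for the normalized Schatten 2-norm. The unknown unitary $U$ acts on $n$ qubits, and $N=2^n$. A *query* applies $\mathrm cU=I\oplus U$ or $\mathrm cU^\dagger$, with one control qubit.

**Definition 1.** An algorithm with $k\ge1$ **clean qubits** and $a$ **dirty ancillas** is a sequence of runs. Each run starts from a fresh copy of
$$|0\rangle\langle0|^{\otimes k}\otimes I/2^{n+a}.$$
It applies queries interleaved with unitaries independent of $U$, makes an arbitrary final measurement, and discards its qubits. A run may depend on classical coins and on earlier outcomes. The cost is the worst-case total number of queries.

**Definition 2.** A circuit is **balanced of order $q$** if its queries act on fixed wires in the order $\mathrm cU^\dagger,\mathrm cU,\dots,\mathrm cU^\dagger,\mathrm cU$, with $q$ of each.

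Every fixed unitary has a balanced circuit of every order, since adjacent queries cancel. Inverting a balanced circuit or adding idle wires preserves its order, and orders add under products. A direct sum of $2^m$ balanced circuits of order $q$ on the same wires is again balanced of order $q$: the summands share their queries, and $m$ selector qubits control the other gates.

With $\sigma_x$ acting on the control qubit,
$$U\oplus U^\dagger=\sigma_x\,\mathrm cU\,\sigma_x\,\mathrm cU^\dagger$$
is balanced of order one, and its normalized trace is $\operatorname{Re}\tau(U)$.

For a classically random balanced circuit $\mathcal U$ of order $q$, define its **signal** as
$$s(\mathcal U)=\mathbb E\operatorname{Re}\tau(\mathcal U).$$
The controlled circuit $I\oplus\mathcal U$ also has order $q$. So a Hadamard test with one clean qubit and $2q$ queries returns a random sign of mean $s(\mathcal U)$.

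## 3 Reducing Variance Without Changing the Trace

This section is classical.

**Definition 3.** A **matrix program** of length $S\ge 1$ in variables $x_1,x_2,\dots$ takes $\psi\in\mathbb C^M$ and computes
$$y_t=x_{i_t}\,\lambda_t(\psi,y_1,\dots,y_{t-1}),\qquad t=1,\dots,S,$$
for fixed indices $i_t$ and fixed linear forms $\lambda_t$. It outputs a fixed linear function of $(\psi,y_1,\dots,y_S)$ with values in $\mathbb C^M$. The output is $w(x)\psi$ for a matrix polynomial $w$. The program is **unbiased** if $\operatorname{Tr}w(x)=\sum_t x_{i_t}$ identically. For independent standard real Gaussians $x_i$, put
$$\mathcal V(w)=\frac{\mathbb E\operatorname{Tr}(w^\dagger w)}S,\qquad \mathcal P(w)=\frac{\mathbb E\operatorname{Tr}(w^2)}S .$$

An unbiased program has $\mathcal V>0$ and $|\mathcal P|\le\mathcal V$. Plain sampling corresponds to $w=\operatorname{diag}(x_{i_1},\dots,x_{i_S})$, for which $\mathcal V=\mathcal P=1$. We first improve on this slightly.

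**Lemma 1.** *Let $L\ge3$, $0<\eta<1$ and $h=\eta^2/L$. There is a program $\Gamma(x,y)$ on $\mathbb C^{L+1}$, with $L$ multiplications by each variable, such that $\operatorname{Tr}\Gamma=L(x+y)$. If $x,y$ are independent centered complex Gaussians with $\mathbb E|x|^2=\mathbb E|y|^2=1$ and $\mathbb Ex^2=\mathbb Ey^2=\omega$, then, uniformly in $|\omega|\le1$,*
$$\frac{\mathbb E\operatorname{Tr}\Gamma^\dagger\Gamma}{2L}=1+h\Big[1-\frac1{L^2}-2\Big(1-\frac2L\Big)\operatorname{Re}\omega\Big]+O_L(h^2),\tag1$$
$$\frac{\mathbb E\operatorname{Tr}\Gamma^2}{2L}=\omega-h\Big(1-\frac1L\Big)^2\omega^2+O_L(h^2).\tag2$$

*Proof.* Let $A$ be the shift on $\mathbb C^L$, with $Ae_t=e_{t+1}$ and $Ae_L=0$. Let $v=L^{-1/2}(1,\dots,1)^T$ and $\Pi=I-vv^\dagger$. Define the $L\times(L+1)$ matrices
$$B_1=[\,I\mid0\,],\qquad B_2=[\,i\Pi\mid v\,].$$
Then $B_1B_1^\dagger=B_2B_2^\dagger=I$ and $B_2B_1^\dagger=i\Pi=-B_1B_2^\dagger$.

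Since $A$ is strictly lower triangular, the equations
$$\mathbf a=x(B_1\psi+\eta A\mathbf b),\qquad \mathbf b=y(B_2\psi+\eta A\mathbf a)$$
determine $\mathbf a,\mathbf b\in\mathbb C^L$ coordinate by coordinate, with $L$ multiplications by each variable. Output $B_1^\dagger\mathbf a+B_2^\dagger\mathbf b$. Solving the recursion gives the finite sum
$$\Gamma=\sum_{j\ge0}(\eta^2xy)^j\Big[xB_1^\dagger A^{2j}B_1+yB_2^\dagger A^{2j}B_2+\eta xy\big(B_1^\dagger A^{2j+1}B_2+B_2^\dagger A^{2j+1}B_1\big)\Big].$$
Positive powers of $A$ are traceless, and $B_2B_1^\dagger+B_1B_2^\dagger=0$. Hence $\operatorname{Tr}\Gamma=L(x+y)$. Appendix A derives (1) and (2) from the first three orders in $\eta$. ∎

For $\omega=1$ and large $L$, the right side of (1) is about $1-h$. The saving depends on $xy=yx$, which allows the two terms of order $\eta$ to cancel up to a matrix of bounded rank. To compound it, we make the output Gaussian again.

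**Lemma 2.** *Let $w$ be unbiased, let $\omega=\mathcal P(w)/\mathcal V(w)$, and fix $L,\eta$. There are unbiased programs $w'$ for which $\mathcal V(w')/\mathcal V(w)$ and $\mathcal P(w')/\mathcal V(w)$ are simultaneously arbitrarily close to the left sides of (1) and (2).*

*Proof.* On $(\mathbb C^M)^{\otimes2R}$, let $w^{(r)}$ be a copy of $w$ acting on factor $r$, with its own variables. Put $\sigma^2=RS\,\mathcal V(w)/M$ and
$$X=\sigma^{-1}\sum_{r\le R}w^{(r)},\qquad Y=\sigma^{-1}\sum_{r>R}w^{(r)}.$$
Each of $\sigma X$ and $\sigma Y$ has an unbiased program of length $S_1=RSM^{2R-1}$. Substituting these into the program for $\Gamma$ computes $w'=\sigma\Gamma(X,Y)$ with length $2LS_1$. Because $X$ and $Y$ commute, $\operatorname{Tr}w'=L\operatorname{Tr}(\sigma X+\sigma Y)$, so $w'$ is unbiased. Since $\sigma^2M^{2R}=S_1\mathcal V(w)$,
$$\frac{\mathcal V(w')}{\mathcal V(w)}=\frac1{2L}\,\mathbb E\,(\operatorname{Tr}\otimes\tau)\big(\Gamma(X,Y)^\dagger\Gamma(X,Y)\big),$$
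and likewise for $\mathcal P(w')$ with $\Gamma(X,Y)^2$.

The functional $\varphi=\mathbb E\tau$ factorizes over the copies. It satisfies
$$\varphi(w)=0,\qquad \varphi(w^\dagger w)=\varphi(ww^\dagger)=\sigma^2/R,\qquad \varphi(w^2)=\omega\sigma^2/R.$$
Expand $\varphi$ of a fixed word in $X,X^\dagger,Y,Y^\dagger$. Terms in which some copy occurs exactly once vanish. Among the others, those in which some copy occurs at least three times contribute $O(R^{-1/2})$. The remaining terms are pairings, and they converge to Wick's formula for the Gaussians of Lemma 1. Letting $R\to\infty$ proves the claim. ∎

**Theorem 1.** *For every $\delta>0$ there is an unbiased matrix program with $\mathcal V(w)\le\delta$.*

*Proof.* Choose $t>0$ with $e^{-t/2}\le\delta$, and then $L\ge12e^{18(t+1)}$. Choose $h\le1/3$ so small that the remainders in (1) and (2) are at most $h/(2L)$. We apply Lemma 2 repeatedly with accuracy $h/(2L)$.

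Consider one step from $(\mathcal V,\mathcal P)$ to $(\mathcal V',\mathcal P')$, and write $d=|1-\omega|+1/L$. Equations (1) and (2) give
$$|\mathcal V'/\mathcal V-(1-h)|\le6hd,\qquad|\mathcal P'/\mathcal V-\omega(1-h)|\le3hd.$$
If $d\le1/12$, then $1/2\le\mathcal V'/\mathcal V\le1-h/2$ and $|\omega'-\omega|\le18hd$. In particular $d'\le(1+18h)d$.

Start from $w=x_1$, where $\mathcal V=1$ and $d=1/L$. During the first $\lceil t/h\rceil$ steps we have $d\le e^{18(t+1)}/L\le1/12$. After these steps, $\mathcal V\le e^{-t/2}$. ∎

## 4 Quantum Approximation of Normalized Traces Below the Shot-Noise Rate

A matrix program is not unitary, and it ignores the cost of memory. We now convert it to a quantum circuit while losing only an absolute constant in the ratio of squared signal to cost. For a square matrix $B$, write
$$\mathsf H(B)=\begin{pmatrix}0&B\\B^\dagger&0\end{pmatrix}.$$

**Lemma 3.** *Let $\Pi$ be an orthogonal projection and let $t$ be real. There is a product $E_t(Z)$ of fixed unitaries and 16 factors $Z^{\pm1}\oplus I$ such that, for every unitary $Z$,*
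$$\big\|E_t(Z)-e^{it\mathsf H(\Pi Z\Pi)}\big\|=O(|t|^3),$$
*with an absolute constant.*

*Proof.* With $J=2\Pi-I$, we have $\Pi Z\Pi=\frac14(Z+JZ+ZJ+JZJ)$. Each of these four unitaries $Z'$ satisfies
$$e^{it\mathsf H(Z')/8}=(Z'\oplus I)\,e^{it\mathsf H(I)/8}\,(Z'\oplus I)^\dagger.\tag3$$
Apply the four exponentials in one order and then in the reverse order. This symmetric product agrees with the target through second order in $t$, and each $\mathsf H(Z')$ has norm one. ∎

**Definition 4.** Let $D\ge4$ be a power of two.

- A **Gaussian circuit** $W(x)$ on $\mathbb C^D$ is a product of fixed unitaries and *rotations* $\exp\big(i\theta x_j(|e\rangle\langle e'|+|e'\rangle\langle e|)\big)$. Each rotation has a fixed real $\theta$ and fixed orthonormal vectors $e,e'$. The **gain** is $\mathbb E[\operatorname{Re}\tau(W)\sum_jx_j]$, for independent standard real Gaussians $x_j$.
- A **phase circuit** $W(z)$ on $\mathbb C^D$ is a product of fixed unitaries and *layers*. A layer is a diagonal matrix in which every entry is $1$, some $z_r$, or some $\bar z_r$. The **gain** is $\mathbb E[\operatorname{Re}\tau(W)\sum_r\operatorname{Re}z_r]$, for independent $z_r$ uniform on the unit circle.

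**Lemma 4.** *For every $C$ there is a Gaussian circuit, on some $\mathbb C^D$, with $\ell$ rotations and gain $g>0$ such that $g^2\ge C\ell/D$.*

*Proof.* Take $w$ from Theorem 1, of length $S$. Obtain $\tilde w$ by replacing each $x_j$ with $\sin(\theta x_j)/\theta$. Note that $\mathbb E[x_j\sin(\theta x_j)/\theta]=e^{-\theta^2/2}$. By unbiasedness and dominated convergence, for small $\theta>0$,
$$\mathbb E\operatorname{Tr}\tilde w=0,\qquad\mathbb E\Big[\operatorname{Tr}\tilde w\sum_jx_j\Big]\ge\frac S2,\qquad\mathbb E\|\tilde w\|_F^2\le2\delta S.$$

One step of the modified program needs one rotation. Append the coordinates $(\lambda_t,0)$, rotate them, discard the first, and divide the second by $i\theta$. After padding with zeros, $\tilde w\oplus0$ is therefore a product of $S$ rotations and $S+1$ fixed square matrices.

Rescale each fixed matrix to a contraction, and dilate it to a unitary using a direct summand of its own. Amplitude that enters such a summand never returns. We obtain a Gaussian circuit $Z$ with $S$ rotations, padded to some dimension $D'$, and a projection $\Pi$ such that
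$$B:=\Pi Z\Pi=\alpha\tilde w\oplus0,\qquad\alpha>0.$$
Consequently $\mathbb E\tau(B)=0$, and
$$\gamma:=\mathbb E\Big[\tau(B)\sum_jx_j\Big]\ge\frac{\alpha S}{2D'},\qquad0<\nu:=\mathbb E\tau(BB^\dagger)\le\frac{2\delta\alpha^2S}{D'}.$$

Let $F$ be $E_t(Z)$ conjugated by $\Sigma\oplus\Sigma$, where $\Sigma$ is a uniformly random Pauli operator on $\mathbb C^{D'}$. Averaging over $\Sigma$ replaces each of the four blocks by its normalized trace times the identity. Lemma 3 and Taylor expansion give, as $t\to0$,
$$\mathbb EF=(1-\nu t^2/2)I+O(t^3),\qquad F_*:=\mathbb E\Big[F\sum_jx_j\Big]=it\gamma\,\mathsf H(I)+O(t^2).$$

Take independent copies $F_1,\dots,F_m$, each with fresh variables, and set $t=(m\nu)^{-1/2}$. Let $W=-i\mathsf H(I)F_m\cdots F_1$. Since $mt^3\to0$, its gain averaged over the Paulis is
$$\operatorname{Re}\tau\Big(-i\mathsf H(I)\sum_{r=1}^m(\mathbb EF)^{m-r}F_*(\mathbb EF)^{r-1}\Big)=(e^{-1/2}+o(1))\,mt\gamma$$
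as $m\to\infty$. Fix a large $m$ and a choice of Paulis attaining at least this average. The circuit has $\ell=16mS$ and $D=2D'$, and
$$g^2\ge\frac{m\gamma^2}{3\nu}\ge\frac{mS}{24\delta D'}=\frac1{192\delta}\cdot\frac\ell D.$$
Choose $\delta$ small enough. ∎

The normalization $\alpha$ has cancelled. The next lemma cancels the factor $1/D$ by using the whole space as temporary workspace for each rotation.

**Lemma 5.** *There is a phase circuit with $T\ge2$ layers and gain $G>0$ such that $G^2\ge4T$.*

*Proof.* Take the circuit of Lemma 4 with $C=1000$. Give each variable its own $R=pD/4$ phases, divided into $p$ batches of size $D/4$, and substitute
$$x_j=\sqrt{2/R}\,\sum_{r=1}^R\operatorname{Re}z_{j,r}.$$

For a batch $z_1,\dots,z_{D/4}$, let $Z=\operatorname{diag}(z_1,\bar z_1,\dots,z_{D/4},\bar z_{D/4})$. Each of $Z^{\pm1}\oplus I$ is one layer. If $\Pi$ projects onto the uniform vector in $\mathbb C^{D/2}$, then $\Pi Z\Pi=\frac4D\big(\sum_r\operatorname{Re}z_r\big)\Pi$.

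Multiply the circuits $E_t(Z)$ over the $p$ batches of $x_j$, with $t=\frac{\theta D}4\sqrt{2/R}$. The product approximates $e^{i\theta x_j\mathsf H(\Pi)}$ with error $O(p|t|^3)=O(p^{-1/2})$, uniformly in the phases. Every rotation is conjugate to one of this form by a fixed unitary. Replacing all rotations gives a phase circuit with $T=16p\ell=64R\ell/D$ layers.

As $p\to\infty$, the $x_j$ converge in distribution to independent standard Gaussians, and their second moments equal one. The normalized trace of the Gaussian circuit is bounded and continuous in $x$. Uniform integrability therefore gives $G=\sqrt{R/2}\,(g+o(1))$. Thus $G^2/T\to g^2D/(128\ell)>4$. ∎

Fix this phase circuit once and for all. It does not depend on $U$, $n$ or $\epsilon$. Define
$$c=2-\frac{\log T}{\log G}\in(0,2).$$
To iterate the circuit, we need its output signal to depend on nothing but its input signal. A random phase achieves this.

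**Lemma 6.** *There is a map $\mathrm{Amp}$, independent of $U$, from random balanced circuits of order $q$ to those of order $Tq$, such that*
$$s(\mathrm{Amp}\,\mathcal U)=f(s(\mathcal U))$$
*for a fixed odd polynomial $f$ with $f'(0)=G$. Moreover, for a constant $\rho\in(0,1/2]$, the iterates of $f$ satisfy*
$$|f^{\circ j}(u)-G^ju|\le G^j|u|/4\qquad\text{whenever }G^j|u|\le\rho.\tag4$$

*Proof.* Let $\mu_s$ be the law on the unit circle with density $1+s\operatorname{Re}z$ relative to the uniform law. Its moments of order $\pm1$ equal $s/2$, and its other moments of nonzero order vanish.

Let $s=s(\mathcal U)$ and form $\mathcal U'=\zeta\,\mathcal U^{\pm1}$, with a uniform sign and an independent $\zeta\sim\mu_1$. Then $\mathbb E\tau(\mathcal U'^{\,m})$ equals $s/2$ for $m=\pm1$ and vanishes for $|m|\ge2$. So the mean spectral distribution of $\mathcal U'$ is exactly $\mu_s$.

In the phase circuit $W(z)$, replace each $z_r$ by an independent copy of $\mathcal U'$ acting on its own register. A layer becomes a direct sum of $D$ balanced circuits of order $q$, so the whole circuit has order $Tq$. The copies commute, and their mean joint spectral distribution is a product of copies of $\mu_s$. The new signal is therefore the polynomial
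$$f_0(s)=\mathbb E\Big[\operatorname{Re}\tau(W(z))\prod_r(1+s\operatorname{Re}z_r)\Big],$$
where $z$ is uniform. It has $f_0'(0)=G$. Finally, multiply all the copies and the whole circuit by one common uniform sign. This defines $\mathrm{Amp}$, with $f(s)=(f_0(s)-f_0(-s))/2$.

Since $f$ is odd, $|f(u)-Gu|\le C_fG|u|^3$ on $[-1,1]$ for some $C_f$. Choose $\rho$ with $C_f\rho^2\le1/10$. The iterates satisfy $u_{i+1}=Gu_i(1+e_i)$ with $|e_i|\le C_fu_i^2$. As long as $|u_i|\le2G^i|u|$, the errors up to step $j$ sum in absolute value to at most $4C_f\rho^2\sum_{l\ge1}G^{-2l}\le2/15$. Every partial product of the factors $1+e_i$ is then within $1/4$ of one. Induction gives (4). ∎

**Algorithm 1** (estimating $\operatorname{Re}\tau(U)$). Set $\hat s=0$ and $m=\lceil\log_2(1/\epsilon)\rceil$. For $i=0,\dots,m-1$, with $\Delta=2^{-i}$:

1. Let $\mathcal U_0$ be $U\oplus U^\dagger$ or $e^{\mathrm i\vartheta}I$, with probability $1/2$ each, where $\cos\vartheta=-\hat s$.
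2. Let $j\ge0$ be the largest integer with $G^j\Delta\le\rho$, or $j=0$ if there is none.
3. Use Hadamard tests on independent draws of $\mathrm{Amp}^j\,\mathcal U_0$ to estimate its signal within $G^j\Delta/8$, with failure probability at most $2^{i-m}\delta$. Call the estimate $y$.
4. Replace $\hat s$ by $\hat s+2G^{-j}y$, clipped to $[-1,1]$.

Output $\hat s$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $n$ and $\epsilon,\delta\in(0,1)$, an algorithm with one clean qubit estimates $\tau(U)$ within $\epsilon$, with probability at least $1-\delta$ for every $n$-qubit unitary $U$, using*
$$O\big(\epsilon^{-2+c}\log(2/\delta)\big)$$
*queries to $\mathrm cU$ and $\mathrm cU^\dagger$. Each run uses $n\,\mathrm{Poly}(1/\epsilon)$ dirty ancillas and other one- and two-qubit gates, and measures only the clean qubit.*

*Proof.* Let $s=\operatorname{Re}\tau(U)$, and suppose $|s-\hat s|\le\Delta$ at the start of a stage of Algorithm 1. The signal of $\mathcal U_0$ is $u=(s-\hat s)/2$. By (4), which is trivial for $j=0$, a successful stage has
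$$|G^{-j}y-u|\le\Delta/8+|u|/4\le\Delta/4.$$
The updated error is thus at most $\Delta/2$. The failure probabilities sum to less than $\delta$.

The accuracy required in step 3 is no finer than the constant $\rho/(8G)$. By Hoeffding's inequality, $O(m-i+\log(2/\delta))$ tests suffice. Each uses $2T^j\le2\Delta^{-(2-c)}$ queries. The total is
$$\sum_{i<m}2^{i(2-c)}\,O\big(m-i+\log(2/\delta)\big)=O\big(\epsilon^{-2+c}\log(2/\delta)\big).$$

For the imaginary part, replace $U$ by $-iU$, which only adds a phase gate to each query. Estimate both parts with parameters $\epsilon/2$ and $\delta/2$.

One application of $\mathrm{Amp}$ makes boundedly many copies of a circuit, swaps their query wires into place, and adds boundedly many controls to each gate. It multiplies the qubit and gate bounds by a constant. Since $j=O(\log(1/\epsilon))$, the resource bounds follow. ∎

## 5 From Few Ancillas to the Shot-Noise Limit

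The algorithm above needs several registers on which $U$ can act. We now show that it has no counterpart when the ancillas are somewhat too few to hold a second register.

Let $D=2^{a+k}$, so that a run acts on $\mathcal H=\mathbb C^N\otimes\mathbb C^D$. For $s\in[0,1/4]$, let $\mathbb E_s$ denote expectation over
$$U=\sum_{i=1}^Nx_i|v_i\rangle\langle v_i|.$$
Here $(v_i)$ is a Haar-random orthonormal basis, and the $x_i$ are independent signs of mean $s$, independent of the basis. Since $U=U^\dagger$, there is just one query operator $\mathcal O$ on $\mathcal H$.

**Lemma 7.** *Let $w=A_\ell\mathcal OA_{\ell-1}\cdots\mathcal OA_0$, where the $A_t$ are fixed contractions on $\mathcal H$, and let $0<\lambda\le\ell^{-1/2}$. There are a random Hermitian matrix $X_0$ and a deterministic matrix $\mathcal E$ such that*
$$\frac d{ds}\mathbb E_sw=\mathbb E_s[wX_0]+\mathcal E,\qquad\mathbb E_s\|X_0\|_{S_2}^2\le\Lambda,\qquad\|\mathcal E\|_{S_2}^2\le\lambda^2\ell\Lambda,$$
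*where $\Lambda=2\ell+O(\ell^7\lambda^{-10}D/N)$.*

*Proof.* **Step 1: extra inputs.** For $(\psi_0,\dots,\psi_\ell)\in\mathcal H^{\ell+1}$, define
$$\phi_1=A_0\psi_0+\lambda\psi_1,\qquad\phi_{t+1}=A_t\mathcal O\phi_t+\lambda\psi_{t+1}\quad(1\le t<\ell).$$
Let $\Phi_t$ be the matrix giving $\phi_t$, and let $\Phi$ stack all $\ell$ of them. Put $\hat w=A_\ell\mathcal O\Phi_\ell=[\,w\mid w'\,]$, so that $\|w'\|\le\lambda\sqrt\ell$.

We have $\|\Phi_t\|^2\le1+\lambda^2\ell\le2$. On the extra inputs, $\Phi$ equals $\lambda(I-\mathcal N)^{-1}$ for a block shift $\mathcal N$ of norm at most one. Hence
$$(\lambda^2/4)I\le\Phi\Phi^\dagger\le2\ell I.\tag5$$
For $J\subseteq\{1,\dots,N\}$, let $Y_J$ stack the matrices $(\langle v_i|\otimes I)\Phi_t$ for $i\in J$, ordered by time $t$. The Gram matrix $\mathcal G_J=Y_JY_J^\dagger$ is a compression of $\Phi\Phi^\dagger$, so it also satisfies (5).

**Step 2: an invariance.** Fix the basis, and let $x,x'$ agree outside $J$. Then
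$$\Phi_{t+1}(x)-\Phi_{t+1}(x')=A_t\mathcal O(x)\big(\Phi_t(x)-\Phi_t(x')\big)+A_t\big(\mathcal O(x)-\mathcal O(x')\big)\Phi_t(x').$$
The rows of the last term are combinations of the time-$t$ rows of $Y_J(x')$. By induction, the rows of $\Phi_t(x)-\Phi_t(x')$ are combinations of rows of $Y_J(x')$ from times before $t$. Likewise, the rows of $\hat w(x)-\hat w(x')$ lie in the row space of $Y_J(x')$.

It follows that $Y_J(x)$ is $Y_J(x')$ multiplied on the left by a unit lower triangular matrix. So the row space of $Y_J$ and the number $\det\mathcal G_J$ do not depend on $(x_i)_{i\in J}$. Let $u_i=Y_i^\dagger\mathcal G_i^{-1}Y_i$, an orthogonal projection of rank $\ell D$. Then neither $u_i$ nor $\hat w(I-u_i)$ depends on $x_i$.

**Step 3: the derivative.** Put $\chi_i=(x_i-s)/(1-s^2)$. It has mean zero and $\chi_i^2\le2$. Differentiating the product law and using Step 2,
$$\frac d{ds}\mathbb E_s\hat w=\sum_i\mathbb E_s[\chi_i\hat w]=\mathbb E_s[\hat wX],\qquad X=\sum_i\chi_iu_i.$$
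Split the first block column of $X$ into its top block $X_0$ and the remainder $X_1$, and set $\mathcal E=\mathbb E_s[w'X_1]$. It suffices to prove $\mathbb E_s\|X\|_F^2\le\Lambda ND$. The diagonal terms $i=j$ contribute at most $2\ell ND$.

**Step 4: the cross terms.** For $i\ne j$, let $C=\mathcal G_i^{-1/2}Y_iY_j^\dagger\mathcal G_j^{-1/2}$. Then $\operatorname{Tr}(u_iu_j)=\|C\|_F^2$. Compare this with
$$\kappa=-\log\det(I-CC^\dagger)=\log\det\mathcal G_i+\log\det\mathcal G_j-\log\det\mathcal G_{\{i,j\}}.$$
Each term on the right is independent of $x_i$ or of $x_j$. Therefore $\mathbb E_s[\chi_i\chi_j\kappa]=0$.

By (5), the matrix $\left(\begin{smallmatrix}I&C\\C^\dagger&I\end{smallmatrix}\right)$ is at least $\lambda^2I/(8\ell)$, so $1-\|C\|^2\ge\lambda^2/(8\ell)$. The inequality $0\le-\log(1-y)-y\le y^2/(1-y)$ now gives
$$\big|\kappa-\operatorname{Tr}(u_iu_j)\big|\le8\ell\lambda^{-2}\|C\|_F^4=O(\ell\lambda^{-10})\,\|Y_iY_j^\dagger\|_F^4.\tag6$$

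Write $\|Y_iY_j^\dagger\|_F^2=\langle v_j|\Omega|v_j\rangle$, where $\Omega$ is the partial trace over $\mathbb C^D$ of $\sum_t\Phi_tY_i^\dagger Y_i\Phi_t^\dagger$. This positive matrix depends only on $U$ and $v_i$. By (5), $\operatorname{Tr}\Omega=\|Y_i\Phi^\dagger\|_F^2\le4\ell^3D$.

Conditional on $(x,U,v_i)$, the vector $v_j$ is uniform on the unit sphere of a subspace of dimension $N'=\#\{l\ne i:x_l=x_j\}$. The conditional mean of $\langle v_j|\Omega|v_j\rangle^2$ is thus at most $2(\operatorname{Tr}\Omega)^2/N'^2$. Given $x_j$, the variable $N'-1$ is binomial with $N-2$ trials and success probability at least $3/8$. Hence $\mathbb E_sN'^{-2}=O(N^{-2})$, and
$$\mathbb E_s\|Y_iY_j^\dagger\|_F^4=O(\ell^6D^2/N^2).$$
By (6), all the cross terms together contribute $O(\ell^7\lambda^{-10}D^2)$. ∎

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $0<\epsilon\le1/16$ and $a\le n-C_0\log_2(1/\epsilon)$. Suppose an algorithm as in Definition 1, with $k$ clean qubits and $a$ dirty ancillas, estimates $\operatorname{Re}\tau(U)$ within $\epsilon$ with probability at least $2/3$ for every Hermitian unitary $U$. Then its cost is $Q=\Omega(2^{-k}\epsilon^{-2})$.*

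*Proof.* Put $K=2^k$. We may assume $Q\ge1$ and $48KQ\epsilon^2\le1$. Runs without queries can be simulated by coins, so there are at most $Q$ runs. The estimates below hold for every value of the coins.

**Information in one run.** Consider a run with circuit $W$, with $q$ queries, and with nonzero measurement operators $M_o\ge0$ summing to $I$. Let $\Pi$ project the clean qubits onto $|0\rangle^{\otimes k}$, and let $w=W\Pi W^\dagger$. The outcome probabilities are $p_o(U)=K\tau(M_ow)$. Define
$$\bar p_o=\mathbb E_sp_o,\qquad m_o=\tau(M_o),\qquad\beta=\frac1{100Q},\qquad r_o(s)=\frac{\bar p_o+\beta m_o}{1+\beta}.$$

Apply Lemma 7 with $\ell=2q$ and $\lambda^2=\beta/(K\ell)$. The numbers $K$, $\ell$ and $1/\lambda$ are bounded by fixed powers of $1/\epsilon$, and $D/N\le K\epsilon^{C_0}$. So $\Lambda\le3\ell$ when $C_0$ is large. Since $w$ is a projection, Cauchy–Schwarz gives
$$|K\mathbb E_s\tau(M_owX_0)|^2\le\bar p_o\,K\mathbb E_s\tau(M_oX_0wX_0),\qquad|K\tau(M_o\mathcal E)|^2\le K^2m_o\,\tau(M_o\mathcal E^\dagger\mathcal E).$$
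Summing over outcomes bounds the Fisher information:
$$\sum_o\frac{r_o'(s)^2}{r_o(s)}\le2K\Lambda+\frac{2K^2\lambda^2\ell\Lambda}\beta=4K\Lambda\le24Kq.$$
Integrating the derivative of $\sqrt{r_o}$ yields $\sum_o\big(\sqrt{r_o(4\epsilon)}-\sqrt{r_o(0)}\big)^2\le96Kq\epsilon^2$. Equivalently,
$$\sum_o\sqrt{r_o(0)\,r_o(4\epsilon)}\ge1-48Kq\epsilon^2.\tag7$$

**Adaptive runs.** Define an *ideal transcript* by running the algorithm with each outcome drawn afresh from the corresponding $r(s)$. By (7) and induction on the remaining query budget, the two ideal transcript laws for $s=0$ and $s=4\epsilon$ have Bhattacharyya coefficient at least $1-48KQ\epsilon^2$. Their total variation distance is therefore at most $\epsilon\sqrt{96KQ}$.

**Real and ideal transcripts.** The real runs share a single $U$, so we need the estimate
$$\mathbb E_s\sum_o|p_o(U)-\bar p_o|=O(K\ell/\sqrt N).\tag8$$
A real function of a Haar-random $N\times N$ unitary that is $L$-Lipschitz in the Frobenius norm has variance $O(L^2/N)$ [18, Theorem 5.17]. For fixed $x$, the function $p_o/m_o$ is $2K\ell$-Lipschitz in the basis $(v_i)$. Since $\sum_om_o=1$, the fluctuation due to the basis is within (8).

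The average over the basis depends on $x$ only through $\sum_ix_i$. Flipping one sign changes $w$ by a matrix of rank at most $\ell D$ and norm at most one. It thus changes $(p_o)$ by at most $K\ell/N$ in $\ell_1$ norm. The standard deviation of $\sum_ix_i$ is at most $\sqrt N$, which proves (8).

For fixed $U$, the distance between the real and ideal transcripts is at most the expected sum of the single-run distances along the ideal transcript. That transcript is independent of $U$. Averaging over $U$ and using (8) bounds the distance by $Q\beta+O(KQ/\sqrt N)\le0.02$, for large $C_0$.

**Conclusion.** By Chebyshev's inequality, $|\tau(U)-s|<\epsilon$ with probability at least $0.99$. Comparing the estimate with $2\epsilon$ shows that the real transcript laws for $s=0$ and $s=4\epsilon$ have distance at least $1/3-0.02$. The ideal laws then have distance at least $1/4$. Hence $Q\ge1/(1536K\epsilon^2)$. ∎

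## 6 Applications to Circuit Learning and Approximate Counting

Following [1], a *mixed quantum operation* is $\tilde U=\sum_\kappa\alpha_\kappa U_\kappa$, with boundedly many unitaries $U_\kappa$ and $\sum_\kappa|\alpha_\kappa|\le1$.

**Corollary 1.** *Suppose the unitaries involved and their inverses are available in controlled form. With one clean qubit and $n\,\mathrm{Poly}(1/\epsilon)$ dirty ancillas, each of the following can be estimated within $\epsilon$, with probability at least $1-\delta$, using $O(\epsilon^{-2+c}\log(2/\delta))$ queries:*

1. *the squared norm $\|\tilde U\|_{S_2}^2$ of a mixed quantum operation;*
2. *the loss $\mathcal L(\xi)=\|U(\xi)-V\|_{S_2}^2$;*
3. *the derivative $\partial\mathcal L/\partial\xi_j$, if $\xi_j$ enters through a single Pauli rotation $e^{-i\xi_jP/2}$.*

*Proof.* Apply Theorem 2 to the traces in
$$\|\tilde U\|_{S_2}^2=\sum_{\kappa,\kappa'}\alpha_\kappa\bar\alpha_{\kappa'}\,\tau(U_\kappa U_{\kappa'}^\dagger),\qquad\mathcal L(\xi)=2-2\operatorname{Re}\tau(V^\dagger U(\xi)).$$
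For the derivative, use $\partial U(\xi)/\partial\xi_j=\frac12U(\xi+\pi e_j)$. ∎

Taking $U(\xi)=I$ shows that, under the ancilla restriction of Theorem 3, evaluating the loss with one clean qubit costs $\Theta(\epsilon^{-2})$ queries to $V$.

The speedup also holds for Boolean oracles in the single-run model of [10, 11]. For $x\in\{\pm1\}^N$, let $U=\operatorname{diag}(x)$ and $\bar x=\tau(U)$.

**Corollary 2.** *Consider single-run circuits with one clean qubit, any number of dirty ancillas, and no classical coins.*

1. *Such a circuit distinguishes $\bar x=\epsilon$ from $\bar x=-\epsilon$, with error at most $1/3$, using $O(\epsilon^{-2+c})$ queries.*
2. *For every $d\ge2$ and all sufficiently large $N$, some such circuit with at most $d$ queries has an output bias $p(x)$ with $\sum_i\hat p(\{i\})=\Omega(d^{1/(2-c)})$.*

*Proof.* Let $\mathcal U_j=\mathrm{Amp}^j(U\oplus U^\dagger)$. Its signal is $f^{\circ j}(\bar x)$.

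For the first claim, choose $j$ as in Algorithm 1 with $\Delta=\epsilon$. By (4) and oddness, the signal is $\pm s_*$ for a known $s_*\ge\rho/(2G)$. Take $m$ independent copies $Z_r$ of $\mathcal U_j^{\pm1}$, with uniform signs, on separate registers. Using one further dirty qubit, form $-i\mathsf H(I)\prod_re^{it\mathsf H(Z_r)}$. By (3) this circuit is balanced of order $2mT^j$, and its signal is
$$\pm\operatorname{Im}(\cos t+is_*\sin t)^m.$$
For $t=\pi/(2ms_*)$ and a large constant $m$, the imaginary part exceeds $1/2$.

To remove the coins, approximate $\mu_1$ by the uniform law on a list of $2^b$ points. For large $b$ this changes the signal arbitrarily little. The direct sum over all coin values is then one balanced circuit of the same order, and a Hadamard test on it succeeds.

For the second claim, take the largest $j$ with $2T^j\le d$. For uniform $x$, the linear Fourier coefficients of $f^{\circ j}(\bar x)$ sum to
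$$N\,\mathbb E[\bar xf^{\circ j}(\bar x)]=G^j+O_j(1/N).$$
Some fixed value of the coins attains at least this average, and $G^j=\Omega(d^{1/(2-c)})$. ∎

The first claim improves the $O(\epsilon^{-2})$ upper bound of [10] for this problem. The second shows that the classical $O(\sqrt d)$ bound on level-one Fourier growth fails for DQC1 by a power of $d$.

## 7 Concluding Remarks

One clean qubit is enough to estimate a normalized trace with polynomially fewer queries than sampling requires, given controlled inverses and enough dirty ancillas. With at most $n-C_0\log_2(1/\epsilon)$ dirty ancillas, the Hadamard test is optimal up to a constant factor. The two proofs point to the same mechanism. Separate registers give commuting copies of the oracle, which the cancellation in Lemma 1 requires. Without room for them, the overlaps in Lemma 7 are small, and a determinant identity forces the sampling rate.

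The upper bound is not a practical algorithm. The constant $c$ comes from several nested limits, we have not computed it, and we claim no saving in the gates between queries. The optimal exponent with unlimited dirty ancillas remains open: it is at least $1$ by [10] and less than $2$ by Theorem 2. We also do not know whether $O(n)$ dirty ancillas suffice for an exponent below $2$.

## Appendix A: Lemma 1 Supplement

Write $\Gamma=\sum_j\eta^j\Gamma_j$, where $\Gamma_j$ is homogeneous of degree $j+1$ in $(x,y)$. Gaussian moments of odd total degree vanish, so the left sides of (1) and (2) are polynomials in $\eta^2$. Their coefficients are bounded in terms of $L$, uniformly in $\omega$. The first three terms of $\Gamma$ are
$$\Gamma_0=xB_1^\dagger B_1+yB_2^\dagger B_2,\qquad\Gamma_1=xyE,\qquad\Gamma_2=x^2y\,B_1^\dagger A^2B_1+xy^2\,B_2^\dagger A^2B_2,$$
where
$$E=B_1^\dagger AB_2+B_2^\dagger AB_1=\begin{pmatrix}i(vv^\dagger A-Avv^\dagger)&Av\\v^\dagger A&0\end{pmatrix}.$$

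Put $b_1=1-1/L$ and $b_2=1-2/L$. Then $\|Av\|^2=\|A^\dagger v\|^2=v^\dagger Av=b_1$ and $v^\dagger A^2v=b_2$. It follows that
$$\operatorname{Tr}E^\dagger E=4b_1-2b_1^2=2(1-L^{-2}),\qquad\operatorname{Tr}E^2=4b_2-2b_1^2.$$

Next, $B_1B_2^\dagger B_2B_1^\dagger=B_2B_1^\dagger B_1B_2^\dagger=\Pi$ and $\operatorname{Tr}(\Pi A^2)=-b_2$. Therefore
$$\mathbb E\operatorname{Tr}\Gamma_0^\dagger\Gamma_0=2L,\qquad\mathbb E\operatorname{Tr}\Gamma_0^2=2L\omega,$$
$$\mathbb E\operatorname{Tr}\Gamma_0^\dagger\Gamma_2=-2b_2\omega,\qquad\mathbb E\operatorname{Tr}\Gamma_0\Gamma_2=-2b_2\omega^2.$$

The coefficient of $\eta^2$ in $\mathbb E\operatorname{Tr}\Gamma^\dagger\Gamma$ is thus $2(1-L^{-2})-4b_2\operatorname{Re}\omega$. In $\mathbb E\operatorname{Tr}\Gamma^2$ it is $\omega^2(4b_2-2b_1^2)-4b_2\omega^2=-2b_1^2\omega^2$. Dividing by $2L$ gives (1) and (2). ∎
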